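# A State-Space Cutoff for Tame Message Passing with Division and Other Analytic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract—** An exact inference method must return the right tables however many states the variables have. We reduce this requirement to a single number of states for a broad class of computations. These are finite expressions built from tables by addition, multiplication, marginalization and entrywise analytic operations, such as division, powers, exponentials and logarithms. They must be defined on all allowed inputs. They must also be *tame*: a nonlinear operation on several variables must be guarded by an input table whenever one of those variables is summed inside another nonlinear operation.

We prove that two such expressions agree on all finite models if they agree on all models with at most $N$ weighted states per variable. The bound $N$ is explicit and does not depend on the analytic functions used. For tame expressions with rational data, equivalence over all state-space sizes is therefore decidable when the operations are division and rational powers. Under Schanuel's conjecture, it remains decidable with exponentials and logarithms.

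## I. INTRODUCTION

Lazy propagation [10] performs inference in a Bayesian network by multiplying and marginalizing potentials. Xiang, Jensen and Chen [14] carried it over to multiply sectioned Bayesian networks in two ways, one of which also divides potentials. Each method needed its own soundness proof. For a given network structure, such a proof establishes an identity between two expressions, valid for all tables and all numbers of states. The same kind of identity is at stake whenever a message passing scheme is rescheduled, damped or moved to the log domain.

Numerical experiments alone do not establish such identities. For instance, the determinant of the $k\times k$ matrix with entries $\sum_x f_i(x)f_j(x)$ vanishes whenever $x$ has fewer than $k$ states, but not in general. What is needed is a *cutoff*, a number of states by which every false identity has failed.

For sums and products, a cutoff follows from the independence of homomorphism counts [8]. Closely related arguments decide equivalence of unnested aggregate queries [3] and give a complete rule system for sum-product expressions [12]. They use the fact that an expression has a finite expansion with boundedly many summation indices. This fails as soon as a divisor depends on a summed variable, because the divisor can no longer be cleared. The probability logics of Ibeling, Icard and Mossé [7] admit division in every case but this one. The case also arises in verifying causal formulas [4]. We know of no published cutoff for expressions that combine addition with such division, or that nest exponentials and logarithms with marginalization.

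In this paper, we prove a cutoff for tame expressions that are defined on all allowed inputs. The class includes:

- one layer of arbitrary analytic operations on arbitrary tables;
- any fixed number of iterations of schemes with single-variable messages;
- arbitrarily nested cluster computations that are weighted by the cluster's table and remain defined when the tables vanish.

We also decide identities with arbitrarily nested division, provided each divisor equals a ratio of positive sum-product expressions. Nested unguarded operations on several variables are not settled in general.

The proof makes a counterexample tree-shaped and then prunes the tree. This plan is familiar from modal and guarded logics [2]. The first step adapts the independence argument of [8] and the relation between nesting depth and tree-depth [5]. The second step is our main contribution. It is related to Carathéodory's theorem and to the Jacobian method for identity testing [1]. The difficulty here is that branches feed back on one another through arbitrary analytic functions.

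We use the implicit function theorem, the constant rank theorem and Lagrange multipliers without further comment. Section II defines expressions and models, and Section III defines tameness. Section IV gives the reduction to trees. Section V prunes the trees and proves the cutoff. Section VI derives the decision procedures and shows that analyticity cannot be dropped.

## II. OVERVIEW OF EXPRESSIONS OVER POTENTIALS

We fix finitely many variables. Each has a supply of *indices* that range over its states. We also fix finitely many table symbols. A symbol $a$ has a nonempty list of variables, a nondegenerate interval $J_a$ of allowed values, and a *base value* $\beta_a\in J_a$.

*Definition 1:* An **expression** is a real constant, an *atom* $a(y_1,\dots,y_k)$ with indices of the appropriate variables, or one of

$$F+G,\qquad FG,\qquad \sum_y F,\qquad \varphi(F_1,\dots,F_k).$$

Here $F,G,F_i$ are expressions, and $\varphi$ is real analytic on an open subset of $\mathbb R^k$. The last form is called a **nonlinear operation**. The **length** of an expression is the number of nodes in its syntax tree. Its **depth** is the largest number of nested summation signs.

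Different summation signs are taken to bind different indices. An expression without free indices is *closed*.

*Definition 2:* A **model** gives each variable a finite set of states, with weights $w\ge0$ of positive total. It gives each symbol $a$ a table with entries in $J_a$. The value of $\sum_yF$ is $\sum_\omega w(\omega)F|_{y=\omega}$. An expression is **admissible** if, in every model and at every assignment of states to indices, the arguments of each $\varphi$ lie in its domain.

Ordinary marginalization is the case of unit weights. Section VI shows that, for the usual operations, weights do not change which identities hold over all sizes.

For fixed state sets, the allowed weights and entries form a convex set with nonempty interior. An admissible expression is analytic on a neighborhood of this set. Hence we have the following principle, which also applies when some parameters are held fixed.

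**(A)** The expression vanishes on the whole set if and only if its germ at any one chosen point of the set is zero. Otherwise it is nonzero almost everywhere on the set.

To compare expressions $F$ and $G$ with free indices $B$, take a new table symbol $c$ and form $E=\sum_B c(B)(F-G)$. On given state sets, $E$ vanishes identically exactly when $F$ and $G$ agree. It therefore suffices to ask whether a closed expression is zero.

## III. TAME EXPRESSIONS

*Definition 3:* An index is **inner** if the summation sign that binds it lies inside an argument of a nonlinear operation. A nonlinear operation is **guarded** if it has the form

$$\varphi(a_1,\dots,a_l,F_1,\dots,F_k),\qquad l\ge1,\ k\ge0,$$

where each $a_i$ is an atom containing all free indices of the operation, and $\varphi(\beta_{a_1},\dots,\beta_{a_l},\cdot)$ is constant. An expression is **tame** if every nonlinear operation that has two or more free indices, at least one of them inner, is guarded.

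The sums added in Section II to close an expression lie outside all nonlinear operations, so they preserve tameness. The following families are tame.

1) *One nonlinear layer.* If no nonlinear operation lies inside another, then none has a free inner index. This covers division by multivariable marginals of products and mixtures of input tables, as well as logarithms of such marginals.

2) *Single-variable messages.* Operations with at most one free index may be nested freely. An entrywise power or logarithm of an input table is guarded, with $k=0$. This covers any fixed number of iterations of loopy, tree-reweighted or mean-field updates, with normalization and damping. A final multivariable layer, such as the Bethe free energy, may follow.

3) *Guarded cluster messages.* Let $a_C$ be a table over a cluster $C$, with allowed values $[0,\infty)$ and base value $0$. Consider a message
$$\sum_{C\setminus S}a_C\,\chi(M_1,\dots,M_k),$$
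where the $M_i$ are earlier messages over subsets of $C$. The product $a_C\chi$ is a single guarded operation, so such messages may be nested freely. Admissibility requires $\chi$ to remain defined when the tables vanish. Thus $1/(\varepsilon+M)$ qualifies for $\varepsilon>0$ and nonnegative $M$, while $1/M$ need not.

An expression that is not tame is $\sum_x\big(\sum_y (f(x)+g(y))^{-1}\big)^{-1}$.

## IV. REDUCTION TO TREE MODELS

*Definition 4:* In a rooted tree, a tuple of nodes is **aligned** if none of them is the root and all lie on one path from the root. A **tree model** is a model such that:

1) the states of every variable are the nodes of one rooted tree;
2) the root has positive weight for every variable;
3) each entry at a tuple that is not aligned equals its base value.

A node may have different weights for different variables. The following proposition does not require tameness.

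*Proposition 1:* Let $E$ be a closed admissible expression of depth $d$. If $E$ is nonzero in some model, then it is nonzero in a tree model of height at most $d$.

Proof: Let $\tau_v$ be the total weight of variable $v$ in the given model. We consider only models with these totals, and write $\eta_a=a-\beta_a$.

A *diagram* is an expression $\sum_Y\prod\eta_a(\cdots)$ in which every index of $Y$ occurs in some factor. Diagrams are identified up to renaming of bound indices and reordering of factors. The *degree* of a diagram is its number of factors. Its *height* is at most $h$ if $Y$ can be arranged as a rooted forest with at most $h$ levels, such that the members of $Y$ in each factor lie on one path from a root.

We claim that each subexpression $F$ of depth $h$ has a formal expansion $\sum_G c_GG$ in diagrams of height at most $h$, with these properties:

- There are finitely many diagrams of each degree.
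- The coefficients depend on the model only through $\tau$.
- In every model and at every assignment, the part of degree $k$ is the Taylor term of $F$ of degree $k$ at $\eta=0$.

The claim is clear for constants and atoms, and it is preserved by addition. For a product, rename the bound indices apart and place the forests side by side. For a nonlinear operation, substitute the expansions into the Taylor series of $\varphi$ at their constant terms. These constant terms lie in the domain of $\varphi$ by admissibility. For $\sum_y$, a diagram in which $y$ does not occur is multiplied by the total weight of the variable of $y$. In any other diagram, $y$ becomes bound and is placed above the forest. This proves the claim.

By (A), the expansion of $E$ has a coefficient $c_G\ne0$. Take a forest for the bound indices $Y$ of $G$ and attach it below a new root. Give node $y$ a small weight $\varepsilon_y$ for its own variable and weight zero for the others. Give the root the remaining weights. Let the deviations $\eta$ at the tuples occurring in $G$ be indeterminates, and set all other deviations to zero. This defines a family of tree models.

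In the Taylor term of degree $\deg G$, consider the coefficient of $\prod_{y\in Y}\varepsilon_y$ times the monomial of $G$. A contribution comes from a diagram $G'$ and an assignment of nodes to its bound indices. No index can be sent to the root, since each occurs in a factor that would then vanish. The assignment must therefore be a variable-preserving bijection onto $Y$ that carries $G'$ to $G$. So the coefficient is $c_G\,|\mathrm{Aut}(G)|\neq0$. By (A), $E$ is nonzero in some member of the family. □

The diagram $G$ may be arbitrarily large, because the Taylor series of $\varphi$ may begin at any degree. Thus Proposition 1 bounds the height of the tree but not its branching.

## V. PRUNING TREE MODELS

Throughout this section, $E$ is closed, admissible and tame, with length $L$ and depth $d\ge1$. We set

$$r=(d+1)^L,\qquad m=L(2r+1).$$

### A. Statistics Shared by Branches

Fix a tree model of height at most $d$ and a non-leaf node $\rho$ whose child subtrees all have the same shape. We call these subtrees *branches* and the rest of the tree the *frame*. The non-root nodes on the path from the root to $\rho$ are the *path nodes*. There are at most $d-1$ of them.

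An aligned tuple meets at most one branch. If it meets one, its remaining members are path nodes. A branch is therefore described by a vector $z$, which lists its weights and the deviations $\eta$ at the aligned tuples that meet it. We hold the frame fixed and write $E_n(z_1,\dots,z_n)$ for the value of $E$ when $n$ branches are attached at $\rho$. A branch with $z=0$ has no effect on this value.

We first illustrate how branches interact. Let $\rho$ be the root, let $\beta_a=1$, and consider

$$T(x)=\sum_y a(x,y)=\sum_y1+\sum_y\eta_a(x,y).$$

If $x$ lies in branch $i$, the second sum depends only on $z_i$. The other branches affect $T(x)$, and hence any function of $T(x)$, only through their total weight. Proposition 2 shows that a bounded number of such totals always suffices.

*Proposition 2:* There are analytic germs at the origin,

$$h_j(z;s_1,\dots,s_{j-1})\quad(1\le j\le r),\qquad \Psi_k(z_1,\dots,z_k;s)\quad(0\le k\le L),$$

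each vanishing when one of its $z$-arguments is zero, such that for every $n$, near the origin,

$$s_j=\sum_{i=1}^n h_j(z_i;s_1,\dots,s_{j-1}),\tag{1}$$

$$E_n=\sum_{k=0}^L\ \sum_{i_1,\dots,i_k=1}^n\Psi_k(z_{i_1},\dots,z_{i_k};s).\tag{2}$$

Equation (1) defines the *statistics* $s=(s_1,\dots,s_r)$ recursively.

Proof: We process the nonlinear operations from the inside out, introducing statistics as needed. We maintain the following property, which atoms have from the start.

**(B)** At each assignment, the value is an analytic germ in the statistics introduced so far and the vectors of the branches that the assignment meets. The germ depends on the frame nodes used, on the positions used within branches, and on which indices share a branch. It does not depend on $n$ or on the numbering of the branches.

Let $T$ be an argument of the next operation. Call its maximal nonlinear operations, and its atoms outside those operations, its *factors*. All factors satisfy (B). Multiplying out writes $T$ as a linear combination of terms $\sum_Y\prod(\text{factors})$. Each occurrence of a factor appears at most once in a term, and all indices in $Y$ are inner.

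Suppose a factor has an index in $Y$ and at least one other free index. By tameness, it is an atom or a guarded operation. It is therefore a constant plus a *deviation* that vanishes unless its indices are aligned. Substitute this form for every such factor and multiply out again. In a resulting term, call two indices *linked* if they occur in a common deviation.

Fix an assignment of the free indices of $T$. Split the sum over $Y$ according to the set $Z\subseteq Y$ of indices that lie in branches, and according to the frame nodes taken by $Y\setminus Z$. Factors with no index in $Z$ already have the form required by (B).

The sum over $Z$ is a product of sums, one for each connected component $C$ of $Z$ under linking. In a nonzero summand, all of $C$ lies in one branch. Every other index linked to $C$ lies in that branch or at a path node. There are two cases.

- Some free index of $T$ linked to $C$ lies in a branch. The sum over $C$ is then confined to that branch, and it has the form required by (B).

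- No such index lies in a branch. Then the sum over $C$ is zero unless all outside indices linked to $C$ are at path nodes. If they are, (B) for the factors shows that the sum equals $\sum_i h(z_i;\text{earlier statistics})$. We make it a new statistic. Every summand of $h$ contains a weight from the branch, so $h(0;\cdot)=0$.

Thus $T$ satisfies (B). Its value at the origin is a value in an actual model, with branches of weight zero. By admissibility we may compose with $\varphi$, so the operation satisfies (B) as well.

We now count the statistics. Each is determined by the set of factor occurrences it contains, together with a label for each bound index of $E$. The label is "in $C$", a path node, or "unused", so there are at most $d+1$ labels. Factors and summation signs are different nodes of the syntax tree. Hence there are at most $(d+1)^L$ statistics. We pad the list with zero functions.

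Finally, multiply out $E$ itself into terms $\sum_Y\prod(\text{factors})$ with $|Y|\le L$. Group the assignments of $Y$ by the branches they meet. By (B), this gives a formula like (2), but with distinct $i_1,\dots,i_k$. Every summand of a kernel contains a weight from each of its branches. Inclusion–exclusion over equalities among the $i$'s removes the distinctness condition and gives (2). □

### B. Bounding the Number of Branches

The next proposition uses only the form of (1) and (2).

*Proposition 3:* If the germ of $E_m$ at the origin is zero, then so is the germ of $E_n$ for every $n$.

Proof: For $n\le m$, set the extra vectors to zero. Now fix $n>m$ and write $h=(h_1,\dots,h_r)$. Choose open balls $\mathcal Z$ and $\mathcal S$ about the origin such that $h$ and the $\Psi_k$ are analytic on the corresponding products, and $s(X)\in\mathcal S$ for every *configuration* $X\in\mathcal Z^n$. By hypothesis, $E_m=0$ on $\mathcal Z^m$. Since (1) is triangular,

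$$s(X)=\sigma\quad\Longleftrightarrow\quad\sum_i h(z_i;\sigma)=\sigma.\tag{3}$$

For $\sigma\in\mathcal S$, let $W(\sigma)\subseteq\mathbb R^r$ be the span of the vectors $h(z;\sigma)$, $z\in\mathcal Z$. The function $h$ is analytic and $h(0;\sigma)=0$. So $W(\sigma)$ is also spanned by the images of the derivatives $d_zh(z;\sigma)$, with $z$ ranging over any nonempty open subset of $\mathcal Z$. Let $e_j(\sigma)$ be the dimension of the span of the functions $h_1(\cdot;\sigma),\dots,h_j(\cdot;\sigma)$, and let $e_0=0$.

For a set $I$ of positions in a configuration $X$, let $V_I(X)$ be the span of the images of $d_zh(z_i;s(X))$, $i\in I$. Differentiating (1) gives

$$(\mathrm{Id}-A)\,ds=\sum_i d_zh(z_i;s)\,dz_i,$$

where $A$ is strictly lower triangular. Hence the derivative of $s$ with respect to $(z_i)_{i\in I}$ has rank $\dim V_I(X)$.

Call $X\in\mathcal Z^m$ *generic* if each of the finitely many numbers $\dim V_I(X)$ and $e_j(s(X))$ attains its maximum over $\mathcal Z^m$. Each maximum is attained on an open dense set, since it is witnessed by a nonzero analytic minor. So the generic configurations form an open dense set. Fix one, $X^\circ$, and put $s^\circ=s(X^\circ)$.

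*Step 1: Any $r$ positions span $W(s^\circ)$.*

Let $k$ be the rank of $ds$ at $X^\circ$. Since $k\le r$, some set $I$ of $r$ positions has $\dim V_I(X^\circ)=k$. By symmetry, the maximum of $\dim V_I$ depends only on $|I|$. So every set of $r$ positions has this property.

Consider a *group* of $2r+1$ positions, divided into two sets $I,I'$ of size $r$ and one further position $p$. Near $X^\circ$, the map $s$ has constant rank $k$, so its image is locally a manifold of dimension $k$. The entries in $I'$ alone map submersively onto this manifold. The implicit function theorem gives the following.

**(C)** For each $z$ near $z_p^\circ$, there is a configuration with statistics $s^\circ$ that has $z$ at position $p$ and differs from $X^\circ$ only on $I'\cup\{p\}$.

In this configuration, $V_I$ is unchanged and already has the maximal dimension $k$. It therefore contains the image of $d_zh(z;s^\circ)$. As $z$ ranges over an open set, we obtain $W(s^\circ)=V_I(X^\circ)$.

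*Step 2: $E_n(X)=0$ whenever $X\in\mathcal Z^n$ and $s(X)=s^\circ$.*

For a finitely supported signed measure $\nu$ on $\mathcal Z$, define

$$H(\nu)=\int h(\cdot;s^\circ)\,d\nu,\qquad f(\nu)=\sum_{l=0}^L\int\Psi_l(\cdot;s^\circ)\,d\nu^{\otimes l}.$$

A configuration $X$ gives the measure $\nu_X=\sum_i\delta_{z_i}$. Put $\nu^\circ=\nu_{X^\circ}$ and $K=\ker H$. By (2) and (3), it suffices to show that $f$ vanishes on $\nu^\circ+K$.

Partition the $m$ positions into $L$ groups. A *move* of a group is a measure $\nu_X-\nu^\circ$, where $X\in\mathcal Z^m$ has statistics $s^\circ$ and differs from $X^\circ$ only in that group. Moves belong to $K$. If moves of different groups are added to $\nu^\circ$, the result is the measure of a configuration in $\mathcal Z^m$. By (3), that configuration has statistics $s^\circ$, so $f$ vanishes there.

We claim that the moves of one group suffice to test a function against all of $K$.

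**(D)** Let $\gamma$ be analytic on $\mathcal Z$ with $\gamma(0)=0$. If $\int\gamma\,dM=0$ for every move $M$ of some group, then $\int\gamma\,dM=0$ for every $M\in K$.

To prove (D), regard $H$ as a function of the entries in that group. By Step 1, it is a submersion onto $W(s^\circ)$ at each configuration given by (C). By hypothesis, the sum of $\gamma$ over the group is constant on the fiber $H=s^\circ$. Hence there is a linear form $\lambda$ on $W(s^\circ)$ such that

$$d\gamma(z_i)=\lambda\circ d_zh(z_i;s^\circ)$$

at every position $i$ of the group. The equations for $i\in I$ determine $\lambda$, and they are the same for all configurations in (C). The equation at $p$ thus holds with one fixed $\lambda$ on an open set of vectors $z$. Both $\gamma$ and $h$ are analytic and vanish at $z=0$. Therefore $\gamma=\lambda\circ h(\cdot;s^\circ)$, which proves (D).

Suppose that the polynomial $M\mapsto f(\nu^\circ+M)$ is not constant on $K$. Let $q$ be its degree on $K$, so that $1\le q\le L$. Its part of degree $q$ is $\int\Theta\,dM^{\otimes q}$, for a symmetric analytic kernel $\Theta$ that vanishes when any argument is zero. For $M_1,\dots,M_q\in K$, polarization gives

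$$\sum_{U\subseteq\{1,\dots,q\}}(-1)^{q-|U|}f\Big(\nu^\circ+\sum_{t\in U}M_t\Big)=q!\int\Theta\,dM_1\cdots dM_q.$$

The left side is zero when the $M_t$ are moves of $q$ different groups. Applying (D) to one argument after another shows that the right side is zero for all $M_1,\dots,M_q\in K$. This contradicts the choice of $q$. So $f$ is constant on $\nu^\circ+K$, with value $f(\nu^\circ)=E_m(X^\circ)=0$.

*Step 3: Each $X\in\mathcal Z^n$ near $(X^\circ,0,\dots,0)$ has the statistics of a generic configuration in $\mathcal Z^m$.*

Let $P=\{j: e_j(s^\circ)>e_{j-1}(s^\circ)\}$. The functions $h_j(\cdot;s^\circ)$, $j\in P$, are linearly independent, and $W(s^\circ)$ projects isomorphically onto the coordinates in $P$. Put $\sigma=s(X)$, which is near $s^\circ$. By Step 1 and the implicit function theorem, there is $X'=(z'_1,\dots,z'_m)$ near $X^\circ$ with

$$\sum_i h_j(z'_i;\sigma)=\sigma_j\qquad(j\in P).\tag{4}$$

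The configuration $X'$ is generic, because the generic set is open.

We show by induction on $j$ that $s_j(X')=\sigma_j$. For $j\in P$, this follows from (4) and the induction hypothesis.

Let $j\notin P$. The functions $h_1,\dots,h_j$ depend only on the first $j-1$ statistics. Hence

$$e_j(\sigma)=e_j(s(X'))=e_j(s^\circ)=|P\cap\{1,\dots,j-1\}|.$$

The functions indexed by $P$ remain independent at $\sigma$. Therefore

$$h_j(\cdot;\sigma)=\sum_{l\in P,\ l<j}\lambda_l\,h_l(\cdot;\sigma)$$

for some numbers $\lambda_l$. Summing over $X$ and over $X'$ gives $\sigma_j=\sum_l\lambda_l\sigma_l=s_j(X')$. This completes the induction.

Step 2 holds for every generic configuration, and in particular for $X'$. Hence $E_n(X)=0$ on a nonempty open subset of $\mathcal Z^n$. By analyticity, $E_n=0$ on all of $\mathcal Z^n$. □

### C. The Cutoff

*Theorem 1:* Let $E$ be a closed, admissible and tame expression of length $L$ and depth $d\ge1$. Let

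$$m=L\big(2(d+1)^L+1\big),\qquad N=1+m+\dots+m^d.$$

If $E$ is nonzero in some finite model, then it is nonzero for almost all allowed weights and entries with $N$ states per variable. In particular, if $E$ vanishes on all models with at most $N$ states per variable, then it vanishes on all finite models.

Proof: By Proposition 1, $E$ is nonzero in a tree model of height at most $d$. Add nodes with zero weights and base entries until the tree is a complete $n$-ary tree of height $d$, for some $n\ge m$. The value of $E$ does not change.

Process the non-leaf nodes from the root downward. When a node $\rho$ is reached, its branches are complete $n$-ary trees of equal height. The function $E_n$ at $\rho$ takes a nonzero value, so its germ at the origin is nonzero by (A). By Propositions 2 and 3, the germ of $E_m$ is nonzero. By (A) again, $E_m$ is nonzero at some allowed parameters.

Replace the $n$ branches by these $m$ branches. The result is a tree model in which $E\ne0$. The new branches are still complete $n$-ary trees, so the process can continue below $\rho$.

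At the end, the tree is complete $m$-ary of height $d$ and has $N$ nodes. A final application of (A) gives the statement about almost all parameters. □

## VI. DECIDING EXACTNESS

### A. Ordinary Marginalization

Call an expression *elementary* if its constants and finite interval endpoints are rational, and each $\varphi$ is given by a term formed from:

- rational constants, addition, multiplication and reciprocals;
- rational powers of positive arguments;
- $\exp$, and $\log$ of positive arguments.

Call it *algebraic* if $\exp$ and $\log$ are not used.

*Theorem 2:* Let $F$ and $G$ be admissible, tame, elementary expressions. The following are equivalent.

1) They agree in all finite models with unit weights.
2) They agree in all finite models.
3) They agree in all models with $N$ states per variable, where $N$ is the bound of Theorem 1 for their closed difference.

There is an algorithm that decides these conditions for such pairs when $F$ and $G$ are algebraic. If Schanuel's conjecture holds, there is one for all such pairs.

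Proof: Let $E$ be the closed difference from Section II. Conditions 2) and 3) are equivalent by Theorem 1, and 2) implies 1).

Assume 1). A state of positive integer weight $k$ can be replaced by $k$ identical states of unit weight. So $E$ vanishes whenever all weights are positive integers.

Fix the entries and all weights but one, keeping the fixed weights at positive integers. As a function of the remaining weight, $E$ is analytic on $(0,\infty)$ and definable in the real exponential field. By Wilkie's theorem [13], every subset of $\mathbb R$ definable in that field with parameters is a finite union of points and intervals. The zero set is infinite, so it contains an interval, and the function is zero. Repeating this argument for one weight at a time gives all positive weights. Continuity gives zero weights. This proves 2).

Condition 3) is a single first-order sentence about finitely many real numbers, and it can be computed from $F$ and $G$. In the algebraic case, it is a sentence about the real ordered field, whose theory is decidable [11]. In general, it is a sentence about the real exponential field, whose theory is decidable if Schanuel's conjecture holds [9]. □

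### B. Nested Division

Exact methods often divide by a multivariable potential that was itself computed by division. Such an expression need not be tame as written. Its divisors, however, typically have simple values. For example, read each list of potentials in the lazy division of [14] as its product. The divisor is then a marginal of the sending agent's belief on a linkage separator.

Call an expression a *positive polynomial* if it is built from atoms and positive rational constants by addition, multiplication and marginalization.

*Corollary 1:* Let all tables have allowed values $(0,\infty)$. Consider expressions built from atoms and rational constants by addition, multiplication, marginalization and reciprocals. Suppose that, in all models, each divisor equals a ratio of two positive polynomials whose free indices are among its own. Then equivalence over all state-space sizes is decidable. Divisions may be nested to any depth, and the ratios need not be supplied.

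Proof: Process the reciprocals from the inside out. Each processed reciprocal will have been replaced by $Q\cdot(1/P)$ for positive polynomials $P$ and $Q$. The next divisor $D$ therefore contains no nested nonlinear operations.

Enumerate the pairs $(P,Q)$ of positive polynomials whose free indices are among those of the original divisor. For each pair, test whether $DQ$ and $P$ agree. Both are admissible, tame and algebraic, so Theorem 2 applies. Some pair succeeds by hypothesis, and we replace $1/D$ by $Q\cdot(1/P)$.

At the end, neither of the given expressions contains nested nonlinear operations. Theorem 2 decides whether they agree. □

### C. Complexity Analysis and Limits

The cutoff depends on two parameters:

- $L$: the length of the closed expression.
- $d$: its depth.

Theorem 1 gives $N=2^{O(Ld\log(d+1))}$. The bound does not depend on the constants, on the functions $\varphi$, or on their orders of vanishing. It is too large for routine testing, and we do not claim that it is tight. The determinant in Section I shows that it must grow with the expression.

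Analyticity cannot be replaced by piecewise analyticity.

*Proposition 4:* If the absolute value is admitted as a nonlinear operation, then there is no computable cutoff. This holds even for tame, otherwise algebraic expressions in which it is applied once, to a scalar.

Proof: Hatami and Norine [6] proved that it is undecidable whether an integer linear combination of homomorphism densities is nonnegative on all finite simple graphs.

Take one variable and a table $a(x,x')$ with values in $[0,1]$. Write the combination as a closed expression $Q$. Use $(a(x,x')+a(x',x))/2$ for each edge, and multiply each sum by $(\sum_x1)^{-1}$. Every simple graph is a model. Conversely, the densities in any model are limits of densities in simple graphs [8]. Hence $|Q|-Q$ vanishes in all models exactly when the inequality holds for all graphs.

No nonlinear operation in $|Q|-Q$ has a free index, so it is tame. A computable cutoff, together with [11], would decide the inequality. □

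## VII. CONCLUSION

For admissible tame expressions, an identity over all finite state spaces is settled at one explicit number of weighted states, whatever analytic operations are used. A counterexample can be made tree-shaped. Its branches then interact through boundedly many statistics, and boundedly many branches already reveal any failure of the identity.

For a given network structure and a finite message schedule, the soundness of a tame algebraic method can therefore be decided mechanically. The same holds for methods whose nested divisors are ratios of positive polynomials. With exponentials and logarithms the cutoff is unconditional, while the decision procedure assumes Schanuel's conjecture.

We have not removed the tameness condition. Proposition 1 holds without it, but a nested unguarded operation can make branches interact through an unbounded number of statistics. Whether a computable cutoff exists in that case remains open, even for rational operations.
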